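# Limits of error certification for PINNs with harmonic features: Locking, eigenfunction traces, and application to Stokes flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-based estimators certify a given physics-informed neural network (PINN). They leave open whether the architecture contains any network with a small certificate. We answer this question for networks whose spatial inputs are finitely many Dirichlet eigenfunctions. Although such networks can approximate every solution of the heat equation, their certificate can be made arbitrarily small only if the boundary flux lies in a fixed finite-dimensional space. For Stokes flow, additional eigenfunctions do not help. On a generic smooth domain, every divergence-free network has zero wall shear stress, and its certificate exceeds a positive constant that depends neither on the network nor on the number of inputs. The main step is to show that linear relations among boundary traces of eigenfunctions force analytic structure on the boundary. For a channel with a cylinder, we bound the certificate from below in terms of the true drag.

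## 1. Introduction

Physics-informed neural networks (PINNs) [22] are trained by reducing the residual of a differential equation, and the same residual yields rigorous a posteriori error bounds [10, 11, 17]. Such a bound can certify a prescribed accuracy only if the network class contains functions with a sufficiently small residual.

Consider the problem $\dot z=\mathfrak Az+f$, $\mathfrak Dz=z_{\rm b}$, $z(0)=z_0$ on $\mathbb T=[0,T]$. Let $\tilde z$ be an approximation with residuals
$$\delta=\dot{\tilde z}-\mathfrak A\tilde z-f,\qquad \delta_{\rm b}=\mathfrak D\tilde z-z_{\rm b},\qquad \delta_0=\tilde z(0)-z_0 .$$
Hillebrecht and Unger proved the following certificate. They take $f=0$, but $f$ cancels in the error equation.

**Theorem 1.1** ([11, Sec. 3]). *Suppose that $\mathfrak A|_{\ker\mathfrak D}$ generates a semigroup bounded by $Me^{\omega t}$ and that $\mathfrak D$ has a bounded linear right-inverse $\mathfrak D_0$ into $D(\mathfrak A)$. If $\delta\in L^1$ and $\delta_{\rm b}\in W^{1,1}$ in time, then $\|z(t)-\tilde z(t)\|\le\varepsilon(t)$, where*
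$$\begin{aligned}\varepsilon(t):={}&\|\mathfrak D_0\|\|\delta_{\rm b}(t)\|+Me^{\omega t}\|\delta_0-\mathfrak D_0\delta_{\rm b}(0)\|\\&+\int_0^tMe^{\omega(t-s)}\big(\|\mathfrak A\mathfrak D_0\|\|\delta_{\rm b}\|+\|\mathfrak D_0\|\|\dot\delta_{\rm b}\|+\|\delta\|\big)\,ds.\end{aligned}\tag{1.1}$$

In [11], this bound is applied to Stokes flow around a cylinder. The network uses the *harmonic features* of Kast and Hesthaven [12] (see also [23]), so that
$$\tilde z(t,x)=F\big(t,\phi_1(x),\dots,\phi_n(x)\big),\tag{1.2}$$
where the $\phi_j$ are Laplace eigenfunctions vanishing on the walls. It is argued in [12, Sec. 3.2.2] that this ansatz approximates general functions once the features separate the points of the domain. We ask: *can the certificate (1.1) be made small within the class (1.2)?* Our contributions are the following.

1. For the heat equation, we determine the closure of the class (1.2) and the solutions that can be certified to arbitrary accuracy (Theorem 4.1). On a generic domain and without forcing, these are just the solutions already contained in the span of the features (Corollary 4.2). Proposition 4.3 gives the decay of the best certificate in $n$, with an exponent that is sharp on balls.
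2. We prove that the boundary values of all the derivatives $\partial_i\phi_j$ are linearly independent whenever some open part of the boundary contains no real-analytic arc (Theorems 3.1 and 3.2, Corollary 3.3). This holds in every dimension $d\ge2$, and the hypothesis is generic.
3. On such domains, divergence-free fields of the form (1.2) have zero wall shear stress. For every nonzero unforced Stokes flow, their certificates have a positive lower bound independent of $n$ and $F$ (Theorem 4.5).
4. For the channel of [11], the wall shear vanishes in the same way for all but countably many cylinder radii (Theorem 4.6). A lower bound in terms of the pressure drag holds for every radius (Theorem 4.7).

We call this effect *locking*, by analogy with finite elements [1]. The closest PINN results that we know concern the product of a network with a function vanishing on the boundary [18, 25]. They give $H^2$ error bounds for that ansatz and do not cover (1.2).

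The Neumann traces $\partial_\nu\phi_j$ are complete [9], and their *squares* are generically independent [21]. Generic boundary properties of individual eigenfunctions are studied in [19]. Independence of the traces themselves, across different eigenvalues, appears as a hypothesis in boundary stabilization [2]. Divergence-free vector eigenfunctions with a single eigenvalue are a classical obstruction in thermoelasticity [5].

Several of our tools are borrowed. Theorem 3.1 uses the hodograph method [14], in the spirit of [26], and analyticity of overdetermined boundaries is also used to obtain genericity in [4]. Theorem 3.2 combines the idea behind the analyticity of Euler trajectories [24] with the gain of a derivative for quotients of solutions [6]. Theorem 4.6 uses analytic deformation of the domain, as in [21].

### Notation

Except in Section 4.3, $\Omega\subset\mathbb R^d$ with $d\ge2$ is a bounded connected $C^\infty$ domain with outer normal $\nu$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The orthonormal Dirichlet eigenfunctions satisfy $-\Delta\phi_j=\lambda_j\phi_j$, with $\lambda_j$ nondecreasing and $\phi_1>0$. We set
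$$E_n=\operatorname{span}\{\phi_1,\dots,\phi_n\},\qquad E=\bigcup_nE_n,\qquad \mathcal T_n=\{\partial_\nu u:u\in E_n\}.$$
We fix $\alpha\in(0,1)$ and write $C^{k,\alpha}=C^{k,\alpha}(\overline\Omega)$. The subspace of functions with zero boundary values is $C_0^{k,\alpha}$.

## 2. Prerequisites

### 2.1. The certificate and the network class

Our lower bounds concern the sum of error and residual,
$$\eta(\tilde z):=\sup_{t\in\mathbb T}\|\tilde z(t)-z(t)\|+\|\delta_0\|+\int_0^T\|\delta(s)\|\,ds .$$
This quantity does not depend on $M$, $\omega$, or $\mathfrak D_0$.

**Lemma 2.1.** *Whenever (1.1) bounds the error, $\eta(\tilde z)\le(1+e^{|\omega|T})\sup_t\varepsilon(t)$. If $\delta_{\rm b}=0$, then $\sup_t\varepsilon(t)\le Me^{|\omega|T}\eta(\tilde z)$.*

*Proof.* We have $M\ge1$ and $\|\delta_{\rm b}(0)\|\le\|\delta_{\rm b}(T)\|+\int_0^T\|\dot\delta_{\rm b}\|$. Hence $\varepsilon(T)\ge e^{-|\omega|T}(\|\delta_0\|+\int_0^T\|\delta\|)$, which gives the first claim. The second is immediate. ∎

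Let $\mathcal N_n$ consist of all functions (1.2) with $F\in C^2(\mathbb R^{1+n})$. It contains every network with a $C^2$ activation, regardless of size. Let $\mathcal N_n^0\subset\mathcal N_n$ be the linear space obtained from $F(t,y)=N(t,y)-N(t,0)$, where $N$ is a $\tanh$ network with one hidden layer. Its elements vanish on $\partial\Omega$, as proposed in [12].

The features map the entire boundary to the origin. By the chain rule,
$$\tilde z=F(t,0),\quad\nabla\tilde z=\nabla\ell(t)\quad\text{on }\partial\Omega,\qquad \ell(t):=\sum_{j=1}^n\partial_{y_j}F(t,0)\,\phi_j\in E_n.\tag{2.1}$$

### 2.2. Results from the literature

**(P1)** The Dirichlet solution operator $G=\Delta^{-1}$ is bounded from $C^{k,\alpha}$ to $C_0^{k+2,\alpha}$, and $\partial_\nu\phi_1<0$ [8]. By Taylor's formula in the normal direction, $u\mapsto u/\phi_1$ is therefore bounded from $C_0^{k+1,\alpha}$ to $C^{k,\alpha}$.

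**(P2)** Networks with one hidden $\tanh$ layer are dense in $C^2$ on compact sets [20, Thm. 4.1].

**(P3)** Consider $m$ nonlinear second-order equations for $m$ unknowns in a half-ball $\{|y|<\rho,\ y_d\ge0\}$, with $m$ boundary conditions of order at most one on $y_d=0$. Assume that all of them are analytic in their arguments. Suppose that the principal part of the linearization at a smooth solution, frozen at $y=0$, is properly elliptic. Suppose also that this homogeneous boundary value problem has no nonzero bounded solution $e^{i\xi\cdot y'}f(y_d)$ with $\xi\in\mathbb R^{d-1}\setminus\{0\}$. Then the solution is analytic near $0$, up to the boundary. This is Morrey's theorem [16]; see also [15, Ch. VI, Sec. 3].

### 2.3. Embedding by eigenfunctions

The next lemma is a Dirichlet version of a known fact for closed manifolds [3].

**Lemma 2.2.** *There is $n_0$ such that $\Psi_n=(\phi_1,\phi_2/\phi_1,\dots,\phi_n/\phi_1)$ is a smooth embedding of $\overline\Omega$ for $n\ge n_0$. For these $n$, every $u\in C_c^\infty(\Omega)$ equals $F(\phi_1,\dots,\phi_n)$ for a smooth $F$ with $F(0)=0$.*

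*Proof.* Let $r\in C^\infty(\overline\Omega)$ satisfy $\partial_\nu r=0$. Then $\Delta(\phi_1r)$ vanishes on $\partial\Omega$ and lies in every $W^{1,p}_0$ with $p<\infty$. It is thus a $C^{0,\alpha}$-limit of test functions. Eigenfunction expansions of test functions converge in $C^\infty(\overline\Omega)$, so it is also a $C^{0,\alpha}$-limit of elements of $E$. By (P1), $r$ is a $C^1$-limit of elements of $E/\phi_1$.

Such functions $r$ can be prescribed freely on $\partial\Omega$ and on compact subsets of $\Omega$. Together with $\phi_1$, they separate points and tangent vectors of $\overline\Omega$. Hence so do $\phi_1$ and the quotients $\phi_j/\phi_1$. By compactness of the unit sphere bundle, some $\Psi_n$ is an immersion, and it then separates all sufficiently close pairs of points. The remaining pairs form a compact set and are separated after increasing $n$.

Write $u=H\circ\Psi_n$ with $H$ smooth, and set $F(y)=\chi(y_1)H(y_1,y_2/y_1,\dots,y_n/y_1)$. Here $\chi$ is smooth, vanishes near $0$, and equals one on $\phi_1(\operatorname{supp}u)$. ∎

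## 3. Linear independence of boundary traces

By (2.1), the boundary gradient of a network is that of a finite sum of eigenfunctions. We now study the linear relations among these gradients, starting with the normal derivatives.

**Theorem 3.1.** *Let $0\ne u\in E$ satisfy $\partial_\nu u=0$ on a nonempty open set $\Gamma\subseteq\partial\Omega$. Then $\Gamma$ is real-analytic near every point of a dense subset.*

*Proof.* Since $\Gamma$ may be replaced by any nonempty open subset, it suffices to find one such point.

*Step 1: Reduction.* Write $u=u_1+\dots+u_N$ as a sum of eigenfunctions with distinct eigenvalues. Suppose that $\partial_\nu\Delta^lu=0$ on $\Gamma$ for all $l$. Inverting a Vandermonde matrix gives $\partial_\nu u_k=0$ on $\Gamma$ for each $k$, so $u=0$ by unique continuation. This is excluded.

After replacing $u$ by a suitable $\Delta^lu$, we may therefore assume that $\partial_\nu u=0$ on $\Gamma$, while $g:=\Delta u$ has nonzero gradient at some point of $\Gamma$. Choose coordinates and rescale $u$ so that this point is $0$, the inner normal there is $e_d$, and $\nabla g(0)=e_d$.

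Let $\rho$ be the distance to $\partial\Omega$. Since $u$, $\nabla u$, and $\Delta u$ vanish on $\Gamma$, we have $u=\rho^3b$ near $0$ with $b$ smooth. Primes will refer to the first $d-1$ coordinates. For $v:=\Delta'u$ we obtain
$$g=6\rho b+O(\rho^2),\qquad v=|\nu'|^2g+O(\rho^2),\qquad \Delta v=\Delta'g.\tag{3.1}$$
In particular, $\nabla v(0)=0$. The functions $g_l:=\Delta^lg$ vanish on $\Gamma$, and $g_{N+1}$ is a linear combination of $g_1,\dots,g_N$.

*Step 2: Hodograph transformation.* Introduce the coordinates $y=(x',g(x))$, with inverse $x=(y',\psi(y))$ defined for $y_d\ge0$. Then $\nabla\psi(0)=e_d$, and the derivatives $\partial_{x_i}$ become
$$X_i=\partial_i-\frac{\partial_i\psi}{\partial_d\psi}\,\partial_d\quad(i<d),\qquad X_d=\frac1{\partial_d\psi}\,\partial_d.$$
Set $\mathcal L=\sum_{i\le d}X_i^2$ and $\mathcal L'=\sum_{i<d}X_i^2$. As functions of $y$, the $N+2$ unknowns $\psi,v,g_1,\dots,g_N$ solve the analytic system
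$$\mathcal Ly_d=g_1,\qquad\mathcal Lv=\mathcal L'y_d,\qquad\mathcal Lg_l=g_{l+1}\quad(1\le l\le N).$$
By (3.1), they satisfy $N+2$ conditions on $y_d=0$:
$$v=0,\qquad\partial_dv=\frac{|\nabla'\psi|^2}{1+|\nabla'\psi|^2},\qquad g_l=0\quad(1\le l\le N).$$

*Step 3: The complementing condition.* Denote variations by a bar. At $y=0$, the principal part of the linearization of $X_i^2f$ is $\partial_i^2\bar f-\partial_df(0)\,\partial_i^2\bar\psi$. The frozen principal system is therefore
$$\Delta\bar\psi=0,\qquad\Delta\bar v+\Delta'\bar\psi=0,\qquad\Delta\bar g_l-\partial_dg_l(0)\Delta\bar\psi=0,$$
with $\bar v=\partial_d\bar v=\bar g_l=0$ on $y_d=0$. It is triangular with Laplacians on the diagonal, hence properly elliptic.

Consider a bounded solution with tangential frequency $\xi\ne0$, and omit the factor $e^{i\xi\cdot y'}$. The equations and the Dirichlet conditions give
$$\bar\psi=ae^{-|\xi|y_d},\qquad\bar g_l=0,\qquad\bar v=-\tfrac12a|\xi|\,y_d\,e^{-|\xi|y_d}.$$
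The condition $\partial_d\bar v=0$ forces $a=0$. By (P3), $\psi$ is analytic near $0$, and so is $\Gamma=\{x_d=\psi(x',0)\}$. ∎

The divergence constraint needs a different argument. On any solid of revolution in $\mathbb R^3$, analytic or not, there are divergence-free vector eigenfunctions of the form $u(\rho,x_3)e_\theta$. Their trajectories are circles, and analyticity of the trajectories is the property that holds in general.

**Theorem 3.2.** *Let $w\in E^d$ satisfy $\operatorname{div}w=0$ on $\partial\Omega$. Then the smooth field $X=w/\phi_1$ is tangent to $\partial\Omega$, and its trajectories are real-analytic in time. In particular, every boundary point with $\partial_\nu w\ne0$ lies on a regular real-analytic arc contained in $\partial\Omega$.*

*Proof.* On $\partial\Omega$ we have $X=\partial_\nu w/\partial_\nu\phi_1$ and $\operatorname{div}w=\nu\cdot\partial_\nu w$. Thus $X$ is tangent and generates a smooth flow $\Theta_s$ of diffeomorphisms of $\overline\Omega$. We show that this flow solves an analytic differential equation in the Banach space $Y=(C^{3,\alpha})^d$.

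*Step 1: A vector field on $Y$.* For $\Theta\in Y$ near the identity, define
$$J=\det D\Theta,\qquad A=J\,(D\Theta)^{-1}(D\Theta)^{-\mathsf T},\qquad L_\Theta=J^{-1}\operatorname{div}(A\nabla\,\cdot\,).$$
Hölder spaces are Banach algebras. Hence $J$ and $A$ are analytic in $\Theta$ with values in $C^{2,\alpha}$, and $L_\Theta\colon C_0^{3,\alpha}\to C^{1,\alpha}$ is analytic as well. For a circle $\gamma$ with real center that avoids all $\lambda_j$, set
$$\Pi^\gamma_\Theta=\frac1{2\pi i}\oint_\gamma(\zeta+L_\Theta)^{-1}d\zeta,\qquad\text{so that}\qquad L_\Theta\Pi_\Theta^\gamma=-\frac1{2\pi i}\oint_\gamma\zeta(\zeta+L_\Theta)^{-1}d\zeta.$$
By Schauder theory and a Neumann series, both are analytic near $\Theta=\mathrm{id}$ as operators from $C^{1,\alpha}$ to $C_0^{3,\alpha}$.

Let $\gamma_1$ enclose only $\lambda_1$, and let $\gamma$ enclose all eigenvalues occurring in $w$. The constant $c=1/\int_\Omega\phi_1$ satisfies $\Pi^{\gamma_1}_{\rm id}c=\phi_1$. Since polynomials are dense in $L^2(\Omega)$ and $\Pi^\gamma_{\rm id}$ has finite rank, there is a polynomial field $p$ with $\Pi_{\rm id}^\gamma p=w$. Define
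$$\varphi=\Pi_\Theta^{\gamma_1}c,\qquad u=\Pi_\Theta^\gamma(p\circ\Theta),\qquad\mathcal X(\Theta)=u/\varphi.$$
The functions $\varphi,u,L_\Theta\varphi,L_\Theta u$ are analytic in $\Theta$ with values in $C_0^{3,\alpha}$. By (P1), their quotients by $\phi_1$ are analytic with values in $C^{2,\alpha}$. The quotient $a:=\varphi/\phi_1$ equals one at $\Theta=\mathrm{id}$. Consequently, $\mathcal X$ is analytic with values in $(C^{2,\alpha})^d$.

*Step 2: Recovering the lost derivative.* Let $r=u_i/\varphi$ be a component of $\mathcal X(\Theta)$. Since $A$ is symmetric,
$$\operatorname{div}(\varphi^2A\nabla r)=J(\varphi L_\Theta u_i-u_iL_\Theta\varphi)=:\phi_1^2f.$$
Both $f$ and $B:=I-a^2A$ are analytic in $\Theta$ with values in $C^{2,\alpha}$, and $B=0$ at the identity. With $V=B\nabla r$, the equation becomes
$$\Delta(\phi_1r)=\phi_1\operatorname{div}V+2\nabla\phi_1\cdot V+\phi_1(f-\lambda_1r).\tag{3.2}$$
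For an arbitrary field $V$, put $q=G\operatorname{div}V$ and
$$KV:=q+\phi_1^{-1}G\big(2\nabla\phi_1\cdot(V-\nabla q)+\lambda_1\phi_1q\big).$$
By (P1), $K$ is bounded from $(C^{k,\alpha})^d$ to $C^{k+1,\alpha}$ for $k=1,2$. We subtract
$$\Delta(\phi_1q)=\phi_1\operatorname{div}V+2\nabla\phi_1\cdot\nabla q-\lambda_1\phi_1q$$
from (3.2), apply $G$, and divide by $\phi_1$. This yields
$$r-K(B\nabla r)=\phi_1^{-1}G\big(\phi_1(f-\lambda_1r)\big).$$
By Step 1 and (P1), the right-hand side is analytic in $\Theta$ with values in $C^{3,\alpha}$. For $\Theta$ near the identity, $I-KB\nabla$ is inverted on both $C^{2,\alpha}$ and $C^{3,\alpha}$ by the same Neumann series. It follows that $\mathcal X$ is analytic with values in $Y$.

*Step 3: Identification with the flow.* If $\Theta$ is a smooth diffeomorphism of $\overline\Omega$ onto itself, then $L_\Theta(h\circ\Theta)=(\Delta h)\circ\Theta$, and composition preserves the Dirichlet condition. Hence $\varphi=\phi_1\circ\Theta$ and $u=w\circ\Theta$. For small $s$, we conclude that
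$$\partial_s\Theta_s=X\circ\Theta_s=\mathcal X(\Theta_s)\quad\text{in }Y.$$
Solutions of analytic differential equations in Banach spaces are analytic [7, Ch. X]. Evaluating $\Theta_s$ at a point finishes the proof. ∎

We say that $\Omega$ has *independent traces* if the functions $\partial_i\phi_j|_{\partial\Omega}$, $1\le i\le d$, $j\in\mathbb N$, are linearly independent. Equivalently, $w=0$ is the only element of $E^d$ whose divergence vanishes on $\partial\Omega$. Since $\partial_i\phi_j=\nu_i\partial_\nu\phi_j$, the functions $\partial_\nu\phi_j$ are then independent too.

**Corollary 3.3.** *If a nonempty open set $\Gamma\subseteq\partial\Omega$ contains no regular real-analytic arc, then $\Omega$ has independent traces.*

*Proof.* Let $w\in E^d$ satisfy $\operatorname{div}w=0$ on $\partial\Omega$. Theorem 3.2 gives $\partial_\nu w=0$ on $\Gamma$. Since $\Gamma$ is nowhere analytic, Theorem 3.1 shows that each component of $w$ vanishes. ∎

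By Lemma A.1, the hypothesis is generic in the sense of Baire. In particular, it can be achieved by an arbitrarily $C^\infty$-small perturbation of an arbitrarily small part of any smooth boundary.

## 4. Applications

### 4.1. The heat equation

Let $W=L^2(\mathbb T;H^2\cap H_0^1)\cap H^1(\mathbb T;L^2)$, and let $z\in W$ solve $\dot z=\Delta z+f$. Theorem 1.1 applies in $L^2(\Omega)$ with $D(\mathfrak A)=H^2(\Omega)$ and boundary space $H^{3/2}(\partial\Omega)$. Define the best certificate and a subspace of $W$ by
$$\varepsilon_n(z)=\inf_{\tilde z\in\mathcal N_n}\sup_{t\in\mathbb T}\varepsilon(t),\qquad W_n=\{u\in W:\partial_\nu u(t)\in\mathcal T_n\text{ for a.e. }t\}.$$

**Theorem 4.1.**

1. *Let $h\in C^\infty(\overline\Omega)$ be harmonic with $h|_{\partial\Omega}\perp\mathcal T_n$. Then, for all $\tilde z\in\mathcal N_n$ and $t\in\mathbb T$,*
$$\Big|\int_0^t\!\int_{\partial\Omega}h\,\partial_\nu z\Big|\le\|h\|\,\eta(\tilde z).\tag{4.1}$$
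*In particular, $\varepsilon_n(z)>0$ unless $z\in W_n$.*
2. *For $n\ge n_0$, the space $\mathcal N_n^0$ is dense in $C(\mathbb T;L^2(\Omega))$, and its closure in $W$ is $W_n$. Hence the true error can always be made arbitrarily small, whereas $\varepsilon_n(z)=0$ if and only if $z\in W_n$.*

*Proof.* (1) By Green's formula and (2.1),
$$(\Delta\tilde z,h)=\int_{\partial\Omega}h\,\partial_\nu\ell(t)-F(t,0)\int_{\partial\Omega}\partial_\nu h=0.$$
The error $e=\tilde z-z$ therefore satisfies $\frac d{dt}(e,h)=(\delta,h)-\int_{\partial\Omega}h\,\partial_\nu z$, and integration gives (4.1).

If $\varepsilon_n(z)=0$, then Lemma 2.1 shows that $\int_0^t\partial_\nu z\,ds$ is orthogonal to all smooth functions in $\mathcal T_n^\perp$. These are dense in $\mathcal T_n^\perp$, so the integral lies in $\mathcal T_n$ for every $t$. Thus $z\in W_n$.

(2) The space $W_n$ is closed and contains $\mathcal N_n^0$ by (2.1). It equals $L^2(\mathbb T;H_0^2+E_n)\cap H^1(\mathbb T;L^2)$. Reflection, mollification, and polynomial approximation in time show that sums of products $a(t)u(x)$, with $a$ smooth and $u\in C_c^\infty(\Omega)+E_n$, are dense in $W_n$. They are also dense in $C(\mathbb T;L^2)$.

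By Lemma 2.2, these sums have the form (1.2) with $F$ smooth and $F(t,0)=0$. By (P2), they are $C^2$-limits of elements of $\mathcal N_n^0$. Finally, Lemma 2.1 gives $\sup_t\varepsilon(t)\le C\|\tilde z-z\|_W$ for $\tilde z\in\mathcal N_n^0$. ∎

**Corollary 4.2.** *Let $\Omega$ have independent traces, and let $f=0$ and $z_0\in H_0^1(\Omega)$. Then $\varepsilon_n(z)=0$ if and only if $z_0\in E_n$.*

*Proof.* If $z_0\in E_n$, then $z\in\mathcal N_n$. Conversely, let $\varepsilon_n(z)=0$, and write $z(t)=\sum_ke^{-\sigma_kt}z_k$ with distinct eigenvalues $\sigma_k$. By Theorem 4.1, the series $\sum_ke^{-\sigma_kt}\partial_\nu z_k$ vanishes modulo $\mathcal T_n$ on $(0,T)$, and hence on $(0,\infty)$ by analyticity. Uniqueness for Dirichlet series gives $\partial_\nu z_k\in\mathcal T_n$ for all $k$. Independence of the traces yields $z_k\in E_n$. ∎

For the heat equation, increasing $n$ does reduce the best certificate. For an integer $k\ge1$, let $s_{n,k}$ be the supremum of $\varepsilon_n(z)$ over all $z\in W$ in the unit ball of $H^1(\mathbb T;H^{2k+2}(\Omega))$.

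**Proposition 4.3.** *There are $c,C>0$ such that, for $n\ge n_0$,*
$$c\,(\dim\mathcal T_n)^{-2k/(d-1)}\le s_{n,k}\le C\,n^{-2k/d}.$$
*If $\Omega$ is a ball, then $s_{n,k}\asymp n^{-2k/d}$.*

*Proof.* The trace theorem provides a bounded linear map $\mathcal R\colon H^{2k+1/2}(\partial\Omega)\to H^{2k+2}(\Omega)$ with $\partial_\nu\mathcal Rg=g$ and $\Delta^l\mathcal Rg=0$ on $\partial\Omega$ for $0\le l\le k$. Let $\Pi_n$ be the orthogonal projection onto $E_n$. The spectral theorem gives
$$\|(I-\Pi_n)\mathcal Rg\|_{H^2}\le C\lambda_{n+1}^{-k}\|g\|_{H^{2k+1/2}}.$$
The function $z-(I-\Pi_n)\mathcal R\partial_\nu z$ belongs to $W_n$. The upper bound follows from Theorem 4.1(2), Lemma 2.1, and Weyl's law.

For the lower bound, let $m=\dim\mathcal T_n$ and $\Lambda=(1-\Delta_{\partial\Omega})^{1/2}$. In the span of the first $m+1$ eigenfunctions of $\Lambda$, choose $g$ with $\Lambda g\perp\mathcal T_n$ and $\int_{\partial\Omega}g\Lambda g=1$. The harmonic extension $h$ of $\Lambda g$ satisfies $\|h\|\le C\|\Lambda g\|_{H^{-1/2}}\le C$. For the stationary function $z=\mathcal Rg$, (4.1) gives $\varepsilon_n(z)\ge c$. Weyl's law on $\partial\Omega$ gives $\|z\|_{H^{2k+2}}\le Cm^{2k/(d-1)}$, and it remains to rescale $z$.

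On a ball, $\mathcal T_n$ is spanned by spherical harmonics of degree at most $C\sqrt{\lambda_n}$. Hence $m\le Cn^{(d-1)/d}$. ∎

**Remark 4.4.** Locking also affects training. Suppose that $z\notin W_n$, and minimize $\|\delta_0\|^2+\int_0^T\|\delta\|^2$ over the linear space $\mathcal N_n^0$. The infimum is positive by (4.1). Along any minimizing sequence, the pairs $(\tilde z(0),\dot{\tilde z}-\Delta\tilde z)$ converge to the orthogonal projection of $(z_0,f)$ onto the closure of all such pairs. This projection differs from $(z_0,f)$. All minimizing sequences therefore converge in $C(\mathbb T;L^2)$ to the same function, and that function is not $z$.

### 4.2. Stokes flow in a container

Let $v$ solve $\partial_tv+\nabla p-\mu\Delta v=0$ and $\operatorname{div}v=0$, with $v=0$ on $\partial\Omega$ and initial value $v_0$ in the usual solenoidal space $L^2_\sigma(\Omega)$. For $\tilde v\in\mathcal N_n^d$, we define $\eta(\tilde v)$ using
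$$\delta=\partial_t\tilde v+\nabla\tilde p-\mu\Delta\tilde v,$$
where $\tilde p\in L^1(\mathbb T;H^1)$ is *arbitrary*. A suitable choice of $\tilde p$ gives the residual for the operator $\mu P\Delta$ used in [11], where $P$ is the Helmholtz projection.

Let $\mathcal H$ consist of the smooth fields $h$ with $\operatorname{div}h=0$, $h\cdot\nu=0$ on $\partial\Omega$, and $\Delta h=\nabla q$ for some $q$. By stationary Stokes theory, every smooth tangential boundary field extends to an element of $\mathcal H$. Let $Q$ be the orthogonal projection onto the $L^2$-closure of $\mathcal H$, and set
$$\kappa=\max_{t\in\mathbb T}\|Q(v(t)-v_0)\|.$$

**Theorem 4.5.** *Let $\Omega$ have independent traces and let $v_0\ne0$. Then $\kappa>0$, and the following hold.*

1. *For every $n$, every divergence-free $\tilde v\in\mathcal N_n^d$ satisfies $\nabla\tilde v=0$ on $\partial\Omega$ and $\eta(\tilde v)\ge\kappa$. Any valid certificate (1.1) thus satisfies*
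$$\sup_{t\in\mathbb T}\varepsilon(t)\ge\frac{\kappa}{1+e^{|\omega|T}}.$$
2. *If $n$ is fixed, $\tilde v_k\in\mathcal N_n^d$, and $\operatorname{div}\tilde v_k\to0$ in $L^1(\mathbb T;H^1)$, then $\liminf_k\eta(\tilde v_k)\ge\kappa$.*

*Proof.* The map $\ell\mapsto\operatorname{div}\ell|_{\partial\Omega}$ is injective on the finite-dimensional space $E_n^d$. By (2.1), every $\tilde v\in\mathcal N_n^d$ therefore satisfies
$$\|\nabla\tilde v(t)\|_{L^2(\partial\Omega)}\le C_n\|\operatorname{div}\tilde v(t)\|_{L^2(\partial\Omega)}.$$
Let $h\in\mathcal H$. Then $(\nabla\tilde p,h)=0$, and Green's formula for $\tilde v-F(t,0)$ gives
$$\frac d{dt}(\tilde v,h)=(\delta,h)+\mu\int_{\partial\Omega}\partial_\nu\tilde v\cdot h-\mu(\operatorname{div}\tilde v,q).$$
After integration in time,
$$|(v(t)-v_0,h)|\le\|h\|\,\eta(\tilde v)+C_{n,h}\|\operatorname{div}\tilde v\|_{L^1(\mathbb T;H^1)}.$$
The last term vanishes in case (1) and tends to zero in case (2). Taking the supremum over $t$ and over $h\in\mathcal H$ with $\|h\|=1$ then proves both claims.

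Suppose that $\kappa=0$. By analyticity in time, $Qv(t)$ is constant on $(0,\infty)$, and the constant is zero since $v(t)\to0$. Uniqueness for Dirichlet series then gives a nonzero Stokes eigenfunction $u$, with $-\Delta u+\nabla\pi=\sigma u$, such that $Qu=0$.

For $h\in\mathcal H$ we have $0=\sigma(u,h)=-\int_{\partial\Omega}\partial_\nu u\cdot h$. The field $\partial_\nu u$ is tangential, so it vanishes. Consequently, $(x\cdot\nabla)u$ is divergence-free and zero on $\partial\Omega$. Testing the eigenvalue equation with this field yields
$$(1-\tfrac d2)\|\nabla u\|^2=-\tfrac d2\sigma\|u\|^2.$$
Since $\|\nabla u\|^2=\sigma\|u\|^2$, we get $u=0$, a contradiction. ∎

The class in (1) is large. For $n\ge n_0$, Lemma 2.2 shows that it contains all sums of products $a(t)u(x)$ with $u$ a divergence-free test function. It therefore approximates $v$ arbitrarily well in $C(\mathbb T;L^2)$.

The bound can also be made explicit. With $x^\perp=(-x_2,x_1,0,\dots,0)$, the field $Px^\perp$ lies in $\mathcal H$. Hence $\kappa\ge|(v(t)-v_0,x^\perp)|/\|x^\perp\|$, which is the normalized change in angular momentum.

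### 4.3. Stokes flow around a cylinder

The geometry of [11] is piecewise analytic, so Corollary 3.3 does not apply. Let $R$ be an open rectangle, $c\in R$, and $0<r<r_0:=\operatorname{dist}(c,\partial R)$. Set $R_r=R\setminus\overline{B_r(c)}$ and $\Gamma=\partial B_r(c)$, and let $(\rho,\theta)$ be polar coordinates about $c$.

As in [11], the features are the eigenfunctions on $R_r$ with Dirichlet conditions on $\Gamma$ and the horizontal walls, and Neumann conditions on the vertical sides. Identity (2.1) holds on the Dirichlet part.

**Theorem 4.6.** *For every $R$ and $c$, and all $r\in(0,r_0)$ outside a countable set, the functions $\partial_i\phi_j|_\Gamma$, $i=1,2$, $j\in\mathbb N$, are linearly independent. For these radii and every $n$, a field $\tilde v\in\mathcal N_n^2$ with $\operatorname{div}\tilde v=0$ on $\Gamma$ satisfies $\nabla\tilde v=0$ on the cylinder and on both walls.*

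*Proof.* The second statement follows from the first, which forces $\ell(t)=0$ in (2.1).

*Step 1: Analytic dependence on the radius.* Fix $\bar r<r_0$. Choose a smooth nonincreasing $\chi$ that equals one on $[0,\bar r]$ and vanishes near and beyond $r_0$. For $0<r<\bar r$, the radial map $\rho\mapsto\rho+(r-\bar r)\chi(\rho)$ takes $R_{\bar r}$ diffeomorphically onto $R_r$.

The unitarily transported Laplacians form a self-adjoint holomorphic family of type (B) with compact resolvent. There are thus complete orthonormal systems of eigenpairs $(\lambda_j^r,\phi_j^r)$, not necessarily ordered, that are analytic in $r\in(0,\bar r)$ after transport [13, Ch. VII, Secs. 3 and 4]. Each $\lambda_j^r$ is nondecreasing in $r$ by Hadamard's formula.

Let $\beta_{j,m}(r)$ be the $m$th Fourier coefficient of $\partial_\rho\phi_j^r$ on $\Gamma$. It is analytic in $r$, by Green's formula with the test function whose pull-back is $\chi(\rho)e^{-im\theta}$.

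For fixed $n$, linear dependence of the $2n$ traces with $j\le n$ means that all maximal minors of their matrix of Fourier coefficients vanish. This happens either on a discrete set of radii or for all $r\in(0,\bar r)$. It suffices to exclude the second case and take a countable union over $n$ and $\bar r\uparrow r_0$.

*Step 2: The limit $r\to0$.* Extend $\phi_j^r$ by zero to $R$. Along a sequence $r\to0$, the eigenvalues with $j\le n$ converge. The eigenfunctions converge weakly in $H^1(R)$ and strongly in $L^2(R)$ to orthonormal functions $\phi_j^0$. These are eigenfunctions of the rectangle, because a point has zero capacity.

Let $m\ge1$ and $k=\sqrt{\lambda_j^r}$. The angular Fourier coefficient of $\phi_j^r$ of order $\pm m$ solves Bessel's equation. Its Cauchy data at $\rho=r$ show that it equals
$$\beta_{j,\pm m}(r)\,C_r(\rho),\qquad C_r(\rho)=\frac{\pi r}2\big(J_m(kr)Y_m(k\rho)-Y_m(kr)J_m(k\rho)\big).$$
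Write $k_0>0$ for the limit of $k$. The small-argument behavior of $J_m$ and $Y_m$ gives
$$r^{m-1}C_r(\rho)\to\tfrac12(m-1)!\,(2/k_0)^mJ_m(k_0\rho)$$
locally uniformly on $(0,r_0)$.

Put $\partial_\pm=\frac12(\partial_1\mp i\partial_2)$. The corresponding Fourier coefficient of $\phi_j^0$ is $(2/k_0)^mJ_m(k_0\rho)\,\partial_\pm^m\phi_j^0(c)$. Comparing the limits, we obtain
$$r^{1-m}\beta_{j,\pm m}(r)\to\frac2{(m-1)!}\,\partial_\pm^m\phi_j^0(c).\tag{4.2}$$

*Step 3: Contradiction.* Suppose that the traces are dependent for every $r$, and identify $\mathbb R^2$ with $\mathbb C$. There are then unit vectors $a^r\in\mathbb C^n$ such that $w^r=\sum_ja_j^r\phi_j^r$ satisfies $\operatorname{Re}(e^{-i\theta}\partial_\rho w^r)=0$ on $\Gamma$. Along a subsequence, $a^r\to a^0$, and $w^0=\sum_ja_j^0\phi_j^0\ne0$.

For the Fourier coefficients $b_m$ of $\partial_\rho w^r$, the constraint reads $b_{-m}=-\overline{b_{m+2}}$. By (4.2), $b_{m+2}=O(r^{m+1})$, so $r^{1-m}b_{-m}=O(r^2)$. Using (4.2) again, we find $\partial_-^mw^0(c)=0$ for all $m\ge1$.

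Eigenfunctions of the rectangle are finite sums of plane waves. Thus $w^0=\sum_\xi\gamma_\xi e^{i\xi\cdot(x-c)}$ with finitely many distinct $\xi\ne0$, and
$$\sum_\xi\gamma_\xi(\xi_1+i\xi_2)^m=0\qquad\text{for all }m\ge1.$$
This Vandermonde system forces every $\gamma_\xi$ to vanish, contradicting $w^0\ne0$. ∎

Now let the flow domain $\Omega\subseteq R_r$ be a section of the channel containing the cylinder. Let $(v,p)$ solve the Stokes equations in $\Omega$ with $v=0$ on $\Gamma$ and arbitrary inflow and outflow data. We assume that it is a strong solution in an annulus around $\Gamma$. Its pressure drag and friction drag are
$$D_{\rm p}=\int_\Gamma p\,\nu_1,\qquad D_{\rm f}=-\mu\int_\Gamma\partial_\nu v_1.$$

**Theorem 4.7.** *There is a constant $C$, depending only on $\mu$, $T$, and the annulus, such that the following hold for all $n$, $\tilde v\in\mathcal N_n^2$, and $t\in\mathbb T$.*

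1. *If the pressure is a network output, $\tilde p\in\mathcal N_n$, as in [11], then for every radius*
$$\Big|\int_0^tD_{\rm p}\,ds\Big|\le C\eta(\tilde v)+\mu\int_0^t\|\operatorname{div}\tilde v\|_{L^1(\Gamma)}\,ds.$$
2. *If $r$ is not exceptional in Theorem 4.6 and $\operatorname{div}\tilde v=0$ on $\Gamma$, then for every pressure $\tilde p$*
$$\Big|\int_0^tD_{\rm f}\,ds\Big|\le C\eta(\tilde v).$$

*Under both sets of hypotheses, the network predicts exactly zero drag and zero lift.*

*Proof.* Set $\tau=\mu\partial_\nu v-p\nu$, and define $\tilde\tau$ in the same way. For smooth $f$ vanishing near and beyond the outer radius of the annulus, consider the divergence-free field
$$h=(\partial_2,-\partial_1)\big(f(\rho)\sin\theta\big)=\frac f\rho\cos\theta\,e_\rho-f'\sin\theta\,e_\theta.$$
Direct integration shows that $\int_\Gamma\partial_\nu h=0$ if $f''+f'/r-f/r^2=0$ at $\rho=r$. The error $e=\tilde v-v$ is spatially constant on $\Gamma$ by (2.1). For such $f$, Green's formula therefore gives
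$$\frac d{dt}(e,h)=(\delta,h)+\mu(e,\Delta h)+\int_\Gamma(\tilde\tau-\tau)\cdot h,$$
and hence
$$\Big|\int_0^t\!\int_\Gamma(\tilde\tau-\tau)\cdot h\Big|\le\big(\|h\|+\mu T\|\Delta h\|\big)\,\eta(\tilde v).$$

For (1), choose $(f,f',f'')(r)=(r,0,1/r)$, so that $h=\nu_1\nu$ on $\Gamma$. There, $\tau\cdot\nu=-p$ and $\tilde\tau\cdot\nu=\mu\operatorname{div}\tilde v-\tilde p$. Since $\tilde p$ is constant on $\Gamma$, the inner integral equals $D_{\rm p}+\mu\int_\Gamma\nu_1\operatorname{div}\tilde v$.

For (2), choose $(f,f',f'')(r)=(0,1,-1/r)$, so that $h=e_1-\nu_1\nu$ is tangential on $\Gamma$. Both pressures drop out. Moreover, $\partial_\nu\tilde v=0$ by Theorem 4.6, and $\partial_\nu v$ is tangential. The inner integral equals $D_{\rm f}$.

Under both sets of hypotheses, the predicted stress on $\Gamma$ is a constant pressure, which exerts no net force. ∎

## 5. Discussion

Harmonic features enforce constant wall values by collapsing the wall to a point. This also restricts the wall gradient, which the residual detects. For the heat equation, more features relax the restriction. Under incompressibility on a generic domain, they do not. The effect is absent in one dimension, where two Neumann traces already span all boundary data.

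The restriction can be removed with the same eigenfunctions. On a smooth domain and for $n\ge n_0$, the functions
$$\phi_1(x)\,N\big(t,\Psi_n(x)\big),$$
with $N$ a $\tanh$ network, vanish on $\partial\Omega$ and are dense in $W$. Indeed, sums of products $a(t)u(x)$ with $u\in E$ are dense in $W$, and $u/\phi_1$ is a smooth function of $\Psi_n$ by Lemma 2.2. This is an instance of the multiplicative ansatz analyzed in [18, 25].

Our results concern exact eigenfunctions and integral norms of the residual. They do not contradict the computations in [11], where the divergence is only penalized, and we have not measured how much of the residual reported there is due to locking. We claim no lower bound uniform in $n$ when the divergence is controlled only in $L^2(\Omega)$. Finally, we do not know whether the particular radius $r=0.05$ of [11] is exceptional in Theorem 4.6. Theorem 4.7(1) applies in either case.

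## Appendix A. Boundaries without analytic arcs

**Lemma A.1.** *Let $B\subset\mathbb R^{d-1}$ be a closed ball. For $\vartheta$ in a residual subset of $C^\infty(B)$, the graph of $\vartheta$ contains no regular real-analytic arc.*

*Proof.* For $K\in\mathbb N$, let $\mathcal A_K$ consist of those $\vartheta$ for which there is a holomorphic map $(c,\beta)$ from the unit disc to $\mathbb C^{d-1}\times\mathbb C$, bounded by $K$, such that
$$|c'(0)|\ge1/K,\qquad c(s)\in B\ \text{ and }\ \beta(s)=\vartheta(c(s))\quad\text{for real }s.$$
If the graph of $\vartheta$ contains an analytic arc, then $\vartheta\in\mathcal A_K$ for some $K$. Each $\mathcal A_K$ is closed by Montel's theorem. It remains to show that its interior is empty.

Let $h(x)=\sum_i2^i\cos x_i$. This function is nonconstant on every line $b+\sigma e$ with $e\ne0$. Indeed, among the terms of frequency $\max_i|e_i|$, the largest amplitude exceeds the sum of the others.

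Suppose that $\vartheta$ is an interior point of $\mathcal A_K$. For some $N$ and all large $\tau$, the function $\vartheta+\tau^{-N}h(\tau\,\cdot)$ then lies in $\mathcal A_K$, with an associated map $(c_\tau,\beta_\tau)$. Set
$$H_\tau(\sigma):=h\big(\tau c_\tau(\sigma/\tau)\big)=\tau^N(\beta_\tau-\vartheta\circ c_\tau)(\sigma/\tau).$$
Cauchy's estimates give $H_\tau^{(N+1)}=O(1/\tau)$ locally uniformly.

Along a sequence $\tau\to\infty$, we have $\tau c_\tau(0)\to b$ modulo $2\pi\mathbb Z^{d-1}$ and $c_\tau'(0)\to e\ne0$. Hence $H_\tau(\sigma)\to h(b+\sigma e)$ locally uniformly. The limit has vanishing $(N+1)$st derivative and is bounded, so it is constant. This is a contradiction. ∎
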